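\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathpazo}
\usepackage[margin=2.8cm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Overtaking optimality in generic Markov decision processes with reachability and safety objectives}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

We study finite Markov decision processes in which every action leads to a target state with a probability strictly between 0 and 1. One strategy overtakes another if it is more likely to reach the target on every sufficiently long horizon. For generic positive transition probabilities, Ashkenazi-Golan, Flesch, Predtetchinski and Solan found a pure stationary strategy that overtakes the other stationary strategies, and left the comparison with non-stationary strategies open. We prove that their strategy overtakes every strategy that deviates from it with positive probability.

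We then allow zero transition probabilities, by listing for each state the supports that its actions may have. We characterize the lists for which, whatever the action sets, generic processes have a pure stationary strategy that is strongly overtaking optimal at every initial distribution. For aperiodic lists there is a dichotomy: either a pure stationary strategy generically overtakes all deviating strategies, or on an open set of processes there is no overtaking optimal strategy at some initial state. Both results hold for safety objectives as well, and the characterization extends to two-player zero-sum perfect information games.

\bigskip
\noindent\emph{JEL classification:} C73.

\medskip
\noindent\textbf{Keywords:} Markov decision process, reachability, safety, overtaking optimality, genericity, nonnegative matrices.

\section{Introduction}

A decision maker controls a Markov decision process (MDP) with finitely many states and actions. She wants either to visit a given state $s^*$ (a reachability objective) or to stay away from it (a safety objective). She knows that the horizon is long, but not how long. For this situation, Ashkenazi-Golan, Flesch, Predtetchinski and Solan (2020), henceforth AFPS, proposed the overtaking criterion. A strategy overtakes another one if it does strictly better on all long horizons. It weakly overtakes it if it does at least as well on all long horizons, and strictly better on infinitely many. A strategy is overtaking optimal if nothing overtakes it, and strongly overtaking optimal if nothing weakly overtakes it.

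AFPS showed by a non-generic example that overtaking optimal strategies need not exist. Their theorem on generic MDPs (Theorem~10; we use the numbering of the arXiv version) assumes that all transition probabilities are positive, and yields a pure stationary strategy that overtakes all other \emph{stationary} strategies. They posed two questions. Do generic MDPs have a pure stationary strongly overtaking optimal strategy? Do perfect information games have a corresponding equilibrium? We answer the first question affirmatively, and the second affirmatively for generic games with positive transitions. We also determine which supports can replace positivity.\medskip

\noindent\textbf{Our contribution.} Throughout, each action leads to $s^*$ with a probability in $(0,1)$, as in the generic model of AFPS. The support of an action is the set of non-target states to which it can lead.

(I) Our results on reachability objectives are the following.

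(I.1) In generic MDPs with full support, one pure stationary strategy overtakes \emph{every} strategy that deviates from it with positive probability, including history-dependent and randomized ones. This is more than strong overtaking optimality. Moreover, it beats all other stationary strategies beyond one common horizon, whereas the horizon of AFPS depends on the competitor. See Theorem~\ref{thm-full}. Example~\ref{ex-tie} shows that full support without genericity is not enough.

(I.2) A \emph{pattern} lists, for each state, the supports that are permitted there. We identify a single combinatorial obstruction, called a \emph{leak}: a cycle feeds a state that has two successors and no way back to the cycle. If a pattern has no leak, then its generic MDPs have a pure stationary strategy that is strongly overtaking optimal at every initial distribution. If it has a leak, then for suitable action sets there is an open set of MDPs in which no stationary strategy is overtaking optimal at the uniform initial distribution. See Theorem~\ref{thm-main}. The positive part covers irreducible MDPs and the deterministic MDPs of AFPS.

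(I.3) For aperiodic patterns, Theorem~\ref{thm-main} says more in both directions. Without a leak, the pure stationary strategy overtakes all deviating strategies. With a leak, the MDPs in the open set have an initial state at which no strategy of any kind is overtaking optimal. Thus non-existence can be robust to all small perturbations that preserve the supports.

(II) Both theorems hold for safety objectives (Theorem~\ref{thm-safety}).

(III) If a pattern has no leak, then its generic perfect information games have a pair of pure stationary strategies, each strongly overtaking optimal against the other (Theorem~\ref{thm-games}).\medskip

\noindent\textbf{Proof techniques.} Eigenvalues alone cannot give (I.1), because a strategy that deviates rarely has the optimal rate of absorption. We track the constant in front of the exponential. Measured by the Perron eigenvector, each deviation causes a permanent loss. If the total loss is finite, then deviations die out, and so does any temporary gain from them.

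With general supports, several rates coexist. We construct an eigenvector for each rate, and compare strategies at the largest rate that the competitor's deviations affect. The absence of leaks makes the gain from the remaining deviations negligible. In the presence of a leak, a diagonal change of coordinates sets the short-run and the long-run preferences against each other.\medskip

\noindent\textbf{Related literature.} The closest work is AFPS, and we know of no later solution of their two questions. The probability of not having reached $s^*$ is a multiplicative payoff. The use of a Perron eigenvector as a potential for such payoffs is classical, see Howard and Matheson (1972). So is the decomposition of the states by growth rate, see Rothblum and Whittle (1982) and Zijm (1987); our Claim~\ref{cl-cert} is a generic two-player variant with strict inequalities. Sladk\'y (1981) and Rothblum (1984) obtain optimal policies for cumulative criteria that refine the growth rate. Such criteria aggregate over horizons, while overtaking compares each long horizon separately.

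For two players, positional strategies that optimize the growth rate are provided by the theory of entropy games (Asarin et al., 2016; Akian et al., 2019). Akian, Gaubert and Hochart (2018, 2020) study generic uniqueness of bias vectors, and combinatorial conditions for the existence of nonlinear eigenvectors. These are close in spirit to our regularity and leak conditions. For overtaking with additive payoffs, see Denardo and Rothblum (1979), Nowak and Vega-Amaya (1999), and Flesch et al.\ (2017).\medskip

\noindent\textbf{Organization of the paper.} Section~\ref{sec-model} sets up the model, and Section~\ref{sec-ex} shows a leak at work. Sections~\ref{sec-full} and~\ref{sec-main} treat reachability with full and with prescribed supports. Section~\ref{sec-safety} deals with safety, and Section~\ref{sec-games} with games. Section~\ref{sec-end} lists what remains open.

\section{The model}\label{sec-model}

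\subsection{MDPs with a reachability or a safety objective}

\noindent\textbf{The model.} There are an absorbing target state $s^*$ and a nonempty finite set $X$ of other states. Each $s\in X$ has a nonempty finite action set $A(s)$. Action $a\in A(s)$ leads to $z\in X$ with probability $q(z|s,a)$. We write $q(s,a)$ for the row vector of these numbers, $E(s,a)\subseteq X$ for its support, and $\one$ for the column vector of ones. With the remaining \emph{exit probability}, the play moves to $s^*$. We always assume
\[0<q(s,a)\one<1.\]
Periods are numbered $0,1,2,\dots$, and the state $s_0$ is drawn from an initial distribution $\mu$ on $X$. An initial state is identified with a point mass.\medskip

\noindent\textbf{Strategies.} Strategies may use the whole history and private randomization. A stationary strategy uses a fixed mixed action at each state. A pure stationary strategy $f$ has a matrix $Q_f$ with rows $q(s,f(s))$. Given $\mu$ and a strategy $\sigma$, we put, for $s\in X$,
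\[\mu_t(s,a)=\PP_{\mu\sigma}(s_t=s,\,a_t=a),\qquad \mu_t(s)=\sum_a\mu_t(s,a),\qquad N_t(\mu,\sigma)=\sum_{s}\mu_t(s).\]
So $N_t(\mu,\sigma)>0$ is the probability that $s^*$ has not been reached by period $t$. We regard $\mu_t$ as a row vector on $X$. The Markov strategy that plays $a$ at state $s$ and period $t$ with probability $\mu_t(s,a)/\mu_t(s)$ yields the same numbers $\mu_t(s,a)$ (Derman and Strauch, 1966).\medskip

\noindent\textbf{Overtaking optimality.} Let $\eps=1$ for a reachability objective, and $\eps=-1$ for a safety objective. The disadvantage of $\sigma$ relative to $\sigma'$ on horizon $t$ is
\[D_t(\mu;\sigma,\sigma')=\eps\,\big(N_t(\mu,\sigma)-N_t(\mu,\sigma')\big).\]
The strategy $\sigma'$ \emph{overtakes} $\sigma$ at $\mu$ if this is positive for all large $t$. It \emph{weakly overtakes} $\sigma$ if this is nonnegative for all large $t$ and positive infinitely often. A strategy is \emph{overtaking optimal} at $\mu$ if no strategy overtakes it, and \emph{strongly overtaking optimal} if none weakly overtakes it.\medskip

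\noindent\textbf{Deviations.} Fix a pure stationary $f$ and let $Q=Q_f$. A \emph{deviation} is a pair $(y,a)$ with $y\in X$ and $a\in A(y)\setminus\{f(y)\}$. The strategy $\sigma$ \emph{uses} it at $\mu$ if $\mu_t(y,a)>0$ for some $t$, and $\sigma$ \emph{deviates} from $f$ at $\mu$ if it uses some deviation. A strategy that does not deviate has the same $N_t$ as $f$. Put
\[e_k=\sum_{y,a}\mu_k(y,a)\,\big(q(y,a)-q(y,f(y))\big).\]
Then $\mu_{k+1}=\mu_kQ+e_k$, and therefore
\begin{equation}\label{eq-tel}
\mu_t-\mu Q^t=\sum_{k<t}e_kQ^{t-1-k}.
\end{equation}

\subsection{Patterns and genericity}

A \emph{pattern} $\Gamma$ assigns to each $s\in X$ a nonempty family $\Gamma(s)$ of nonempty subsets of $X$. A \emph{$\Gamma$-frame} is a choice of action sets and of supports $E(s,a)\in\Gamma(s)$. A permitted support may be used by several actions, or by none. The MDPs with exactly these supports form an open subset of a Euclidean space. A property holds for \emph{generic $\Gamma$-MDPs} if, on every $\Gamma$-frame, it holds outside a Lebesgue null set. The generic MDPs of AFPS correspond to \emph{full support}: $\Gamma(s)=\{X\}$ for all $s$.

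\subsection{Nonnegative matrices}

In a directed graph, $s$ has \emph{access} to $z$ if there is a path, possibly of length zero, from $s$ to $z$. Paths may repeat states. A \emph{class} is a strongly connected component that contains a cycle, where loops count as cycles. Its \emph{period} is the greatest common divisor of its cycle lengths. We apply these terms to a nonnegative matrix $B$ through its positive entries. We write $B[C]$ for the principal submatrix on $C$, and $\rho$ for the spectral radius. The \emph{radius} of a class $C$ is $\rho(B[C])$.

We use the following standard consequences of Perron--Frobenius theory (see Berman and Plemmons, 1994).
\begin{itemize}
\item[(P1)] Let $u$ be a positive vector. Then $Bu\le\kappa u$ implies $\rho(B)\le\kappa$, and $Bu\ge\kappa u$ implies $\rho(B)\ge\kappa$. The spectral radius of an irreducible matrix is strictly increasing in each entry.
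\item[(P2)] If $\theta>0$ exceeds the radii of all classes, then $B^t=O(\theta^t)$.
\item[(P3)] Suppose that one class has radius $\kappa$, and all others have smaller radii. Then $B^t=O(\kappa^t)$. If $p$ is a multiple of the period of that class, and $w\ge0$ is an eigenvector for $\kappa$, then $\sum_{i=0}^{p-1}(B/\kappa)^{t+i}\one\to cw$ for some $c>0$.
\end{itemize}
In (P3), the eigenvalues of modulus $\kappa$ are simple and are $\kappa$ times $p$-th roots of unity, so the sum over $i$ removes all of them except $\kappa$.

Suppose now that a set $Z$ is closed under $Q$, and that $Q[Z]$, $\kappa$, $p$, $w$ are as in (P3). Suppose also that all $e_k$ are supported on $Z$, and that $\sum_k\kappa^{-k}\|e_k\|<\infty$. Then \eqref{eq-tel} and dominated convergence give
\begin{equation}\label{eq-lim}
\lim_{t\to\infty}\ \sum_{i=0}^{p-1}\kappa^{-t-i}D_{t+i}(\mu;\sigma,f)=c\sum_{k\ge0}\kappa^{-k-1}\,\eps\,e_kw.
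\end{equation}

\section{Reachability objectives: An illustrative example}\label{sec-ex}

The following MDP places a loop in front of a choice like the one in Example~1 of AFPS. The loop destroys existence, and no coincidence between probabilities is involved.

\begin{example}\label{ex-leak}
Let $X=\{x,y,z,z'\}$. All probability not listed goes to $s^*$.
\begin{itemize}
\item From $x$, the play stays with probability $\ell$ and moves to $y$ with probability $m$.
\item At $y$, action $a$ leads to $z$ with probability $\alpha$, and action $b$ leads to $z'$ with probability $\alpha'$.
\item From $z$ and $z'$, the play stays with probabilities $r$ and $r'$, respectively.
\end{itemize}
We assume $r'<r<\ell$ and $\alpha/(\ell-r)<\alpha'/(\ell-r')$. These conditions are open, and they hold for $\ell=\alpha'=\frac12$, $m=\alpha=r=\frac14$, $r'=\frac18$.
\end{example}

\begin{claim}\label{cl-ex}
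In Example~\ref{ex-leak}, no strategy is overtaking optimal at $x$.
\end{claim}

\begin{proof}
Let $\xi_k$ be the probability that $\sigma$ plays $a$ when $y$ is reached at period $k$. Write $a^\infty$ and $b^\infty$ for the two pure stationary strategies. Then
\[D_t(x;\sigma,b^\infty)=\sum_{k=1}^{t-1}m\ell^{k-1}\xi_k\big(\alpha r^{t-1-k}-\alpha'(r')^{t-1-k}\big).\]
If $\xi_k>0$, then the $k$-th term is positive for large $t$, so setting $\xi_k=0$ gives a strategy that overtakes $\sigma$. The only remaining strategy is $b^\infty$. It is overtaken by $a^\infty$, since
\[\ell^{1-t}D_t(x;a^\infty,b^\infty)\to m\Big(\frac{\alpha}{\ell-r}-\frac{\alpha'}{\ell-r'}\Big)<0.\qedhere\]
\end{proof}

For each fixed arrival time at $y$, action $b$ is eventually better. On any given long horizon, however, recent arrivals carry enough weight to favor $a$.

\section{Reachability objectives: MDPs with full support}\label{sec-full}

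In this section and the next, $\eps=1$. We keep the symbol $\eps$ in the proofs, and mark by $(\dagger)$ the only two arguments that use its value.

\begin{theorem}\label{thm-full}
Consider an MDP with full support and a reachability objective. Suppose that a unique pure stationary strategy $f$ minimizes $\rho(Q_f)$, as is the case generically.
\begin{itemize}
\item[(a)] If a strategy $\sigma$ deviates from $f$ at $\mu$, then $N_t(\mu,\sigma)/N_t(\mu,f)$ has a limit in $(1,\infty]$. Hence $f$ overtakes $\sigma$ at $\mu$. In particular, $f$ is strongly overtaking optimal at every $\mu$.
\item[(b)] There is a horizon $T$ such that $D_t(\mu;\sigma,f)>0$ for all $t\ge T$, all $\mu$, and all stationary $\sigma\ne f$.
\end{itemize}
\end{theorem}

The hypothesis is implied by the genericity condition of AFPS, and also by Claim~\ref{cl-reg} below.

\begin{proof}
Let $Q=Q_f$ and $\lambda=\rho(Q)$, and let $v$ be a positive vector with $Qv=\lambda v$.\medskip

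\noindent\textbf{Step 1: Every deviation causes a loss.} For each deviation $(y,a)$,
\begin{equation}\label{eq-gap}
\eps\,\big(q(y,a)-q(y,f(y))\big)v>0.
\end{equation}
Otherwise, changing $f(y)$ to $a$ gives $g\ne f$ with $\eps(Q_gv-\lambda v)\le0$. By (P1), $\eps\rho(Q_g)\le\eps\lambda$, contrary to the choice of $f$.\medskip

\noindent\textbf{Step 2: Part (a).} Let $d_k$ be the probability that a deviation is played at period $k$. By \eqref{eq-tel},
\[M_t:=\lambda^{-t}\mu_tv=M_0+\sum_{k<t}\lambda^{-k-1}e_kv.\]
By \eqref{eq-gap}, $\eps e_kv\ge\omega d_k$ for a constant $\omega>0$. Thus $M_t$ is monotone, and its limit $M_\infty\in[0,\infty]$ satisfies $\eps(M_\infty-M_0)>0$. With $R=\max v/\min v$,
\begin{equation}\label{eq-ratio}
\frac1R\cdot\frac{M_t}{M_0}\ \le\ \frac{N_t(\mu,\sigma)}{N_t(\mu,f)}\ \le\ R\cdot\frac{M_t}{M_0}.
\end{equation}
We claim that the ratio in the middle tends to $M_\infty/M_0$. If $M_\infty=\infty$, this follows from \eqref{eq-ratio}. Otherwise $\sum_k\lambda^{-k}d_k<\infty$. By (P3) and \eqref{eq-lim} with $p=1$, we get $\lambda^{-t}N_t(\mu,f)\to cM_0$ and $\lambda^{-t}N_t(\mu,\sigma)\to cM_\infty$.\medskip

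\noindent\textbf{Step 3: Part (b).} Let $\sigma\ne f$ be stationary, and let $\beta>0$ be the sum over all states $s$ of the probability that $\sigma$ assigns to actions other than $f(s)$. The positive constants $c_1,c_2,c_3,J$ below depend only on the MDP.

Fix $t$. If $M_t/M_0\notin[1/R,R]$, then $D_t(\mu;\sigma,f)>0$ by \eqref{eq-ratio}. Otherwise, monotonicity gives $M_k/M_0\in[1/R,R]$ for all $k\le t$, and so $\lambda^{-k}N_k(\mu,\sigma)\in[R^{-2},R^2]$. For $k\ge1$, each entry of $\mu_k$ is at least $N_{k-1}(\mu,\sigma)$ times the smallest transition probability. Hence
\[\lambda^{-k}d_k\le R^2\beta\quad(0\le k\le t),\qquad \lambda^{-k}d_k\ge c_1\beta\quad(1\le k\le t).\]
By (P3) and \eqref{eq-gap}, for each deviation the sequence $\eps(q(y,a)-q(y,f(y)))(Q/\lambda)^j\one$ has a positive limit. So it is at least $c_2$ for $j\ge J$, and at least $-c_3$ for all $j$. For $t>J$, \eqref{eq-tel} now yields
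\[\lambda^{1-t}D_t(\mu;\sigma,f)\ge\beta\,\big(c_1c_2(t-J-1)-R^2c_3J\big).\]
This is positive beyond a horizon that depends neither on $\sigma$ nor on $\mu$.
\end{proof}

Without the uniqueness assumption, existence can fail even with full support.

\begin{example}\label{ex-tie}
Let $X=\{1,2,3,4\}$, where only state 1 has two actions, $a$ and $b$. Let $\iota$ be the uniform distribution, and define the positive probability vectors
\[P(1,b)=P(2)=P(4)=\iota,\quad P(3)=\iota+\tfrac18(0,0,1,-1),\quad P(1,a)=\iota+\tfrac1{10}(0,1,1,-2).\]
With $h=(3,1,4,3)$, put $q(z|s,\cdot)=P(z|s,\cdot)h(z)/(5h(s))$. Suppose that a Markov strategy $\sigma$ plays $a$ with probability $\xi_k$ at period $k$. Applying \eqref{eq-tel} to $P$ gives
\[3\cdot5^t\,D_t(1;\sigma,b^\infty)=\xi_0K_{t-1}+\tfrac14\sum_{k=1}^{t-1}\xi_kK_{t-1-k},\]
where $K_0=-\frac1{10}$ and $K_j=\frac1{10}8^{-j}$ for $j\ge1$. If some $\xi_k$ is positive, then setting it to zero overtakes $\sigma$. Since $\sum_jK_j<0$, the strategy $a^\infty$ overtakes $b^\infty$. So no strategy is overtaking optimal at state 1.
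\end{example}

\section{Reachability objectives: MDPs with prescribed supports}\label{sec-main}

Let $\Gamma$ be a pattern. A \emph{selection graph} arises by choosing, for each state $s$, one member of $\Gamma(s)$ as its set of successors. We call $\Gamma$ \emph{aperiodic} if all classes of all selection graphs have period 1.

Now let one state $y$ have instead the successors $E_0\cup E_1$, where $E_0,E_1\in\Gamma(y)$ may coincide. The resulting graph is a \emph{leak} of $\Gamma$ if
\begin{itemize}
\item $y$ has at least two successors, and
\item some cycle has access to $y$, while $y$ has no access to this cycle.
\end{itemize}
The graph of Example~\ref{ex-leak} is a leak. There is no leak if all selection graphs are strongly connected, in particular under full support. There is also none if all permitted supports are singletons, as in the deterministic MDPs of AFPS, because then a cycle that avoids $y$ cannot be left.

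\begin{theorem}\label{thm-main}
Consider a pattern $\Gamma$ and a reachability objective.
\begin{itemize}
\item[(a)] Suppose that $\Gamma$ has no leak. Then generic $\Gamma$-MDPs have a pure stationary strategy $f$ that is strongly overtaking optimal at every initial distribution. If $\Gamma$ is also aperiodic, then at every initial distribution $f$ overtakes all strategies that deviate from it.
\item[(b)] Suppose that $\Gamma$ has a leak. Then some $\Gamma$-frame carries a nonempty open set of MDPs in which no stationary strategy is overtaking optimal at the uniform initial distribution. If $\Gamma$ is also aperiodic, then these MDPs have an initial state at which no strategy is overtaking optimal.
\end{itemize}
\end{theorem}

The strategy $f$ will come with a certificate, which replaces the eigenvalue and eigenvector of Section~\ref{sec-full}. The proof has five steps.
\begin{itemize}
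\item[Step 1:] Generic MDPs satisfy two explicit conditions that exclude ties.
\item[Step 2:] Under these conditions, a certificate exists.
\item[Step 3:] Deviations do not pay if the classes that feed them have small enough radii.
\item[Step 4:] Without a leak, only such deviations matter. This gives (a).
\item[Step 5:] Every leak can be made to behave like Example~\ref{ex-leak}. This gives (b).
\end{itemize}

\noindent\textbf{Proof of Step 1:} A \emph{controlled class} is a pair $(C,g)$, where $C\subseteq X$ and $g$ chooses an action at each state of $C$, such that $Q_g[C]$ is irreducible and nonzero. Its radius is $\rho(Q_g[C])$. An MDP is \emph{regular} if the following hold.
\begin{itemize}
\item[(R1)] Different controlled classes have different radii.
\item[(R2)] Let $u\ge0$ have support $U\neq\emptyset$, and let $g$ choose actions on $U$ such that $q(s,g(s))u=\kappa u(s)$ for all $s\in U$, where $\kappa>0$. Then $q(s,a)u\ne\kappa u(s)$ for all $s\in U$ and $a\ne g(s)$.
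\end{itemize}
Regularity is preserved when actions are deleted, and under restriction to a set of states that the remaining actions cannot leave except to $s^*$. We will also use the following observation.
\begin{itemize}
\item[(O)] For $u,U,g,\kappa$ as in (R2), the matrix with entries $q(z|s,g(s))u(z)/(\kappa u(s))$ is stochastic on $U$. Thus $\kappa=\rho(Q_g[U])$, and each recurrent class of this matrix gives a controlled class of radius $\kappa$ within $U$.
\end{itemize}

\begin{claim}\label{cl-reg}
On every frame, almost every MDP is regular. This remains true if the transition probabilities conditional on not exiting are fixed arbitrarily, and only the exit probabilities vary.
\end{claim}

\begin{proof}
Write $q(s,a)=r(s,a)\bar q(s,a)$, with fixed probability vectors $\bar q(s,a)$ and $r(s,a)\in(0,1)$. All sets below are semialgebraic, hence measurable. By Fubini's theorem it suffices to prove the second assertion.

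Of two different controlled classes, one uses a pair $(s,a)$ that the other does not. By (P1), its radius is strictly increasing in $r(s,a)$, while the other radius does not depend on $r(s,a)$. Given the other coordinates, the radii agree for at most one value of $r(s,a)$. So (R1) holds almost everywhere.

Now fix $U$, $g$, $s\in U$ and $a\ne g(s)$. Under (R1), the stochastic matrix in (O) has only one recurrent class, so its harmonic functions are constant. Hence $Q_g[U]$ determines $\kappa$, and determines $u$ up to a scalar. This matrix does not involve $r(s,a)$. Given the other coordinates, there is therefore at most one value of $r(s,a)$ at which (R1) holds and $r(s,a)\bar q(s,a)u=\kappa u(s)$. So (R2) holds almost everywhere.
\end{proof}

\noindent\textbf{Proof of Step 2:} With a view to games, we let the sign $\eps(s)\in\{1,-1\}$ depend on the state in this step. Given $\lambda,v:X\to(0,\infty)$, put
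\[\lambda(s,a)=\max_{z\in E(s,a)}\lambda(z),\qquad \kappa(s,a)=\max\{\lambda(s),\lambda(s,a)\}.\]
Let $w_\kappa$ be the vector that equals $v$ on $\{\lambda=\kappa\}$ and vanishes elsewhere. A triple $(\lambda,v,f)$, with $f$ pure stationary, is a \emph{certificate} if for every $s\in X$:
\begin{itemize}
\item[(C1)] $\lambda(s,f(s))=\lambda(s)$ and $q(s,f(s))\,w_{\lambda(s)}=\lambda(s)v(s)$;
\item[(C2)] $\eps(s)\,\big(q(s,a)-q(s,f(s))\big)\,w_{\kappa(s,a)}>0$ for all $a\ne f(s)$.
\end{itemize}
By (C1), $\lambda$ does not increase along the edges of $Q_f$. So it is constant on each class of $Q_f$, and by (P1) this constant is at least the radius of the class. By (O), each value of $\lambda$ is the radius of a class of $Q_f$ on which $\lambda$ takes this value.

\begin{claim}\label{cl-cert}
A regular MDP has a certificate for every choice of the signs $\eps(s)$.
\end{claim}

\begin{proof}
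We use induction on $|X|$. Let $F(u)(s)$ be $\min_aq(s,a)u$ if $\eps(s)=1$, and $\max_aq(s,a)u$ if $\eps(s)=-1$. For $\delta>0$, Brouwer's theorem gives a positive vector $u^\delta$ with sum 1, and a number $\rho_\delta$, such that
\[F(u^\delta)+\delta\one=\rho_\delta u^\delta.\]
Summing the coordinates gives $\rho_\delta\le|X|(1+\delta)$. Looking at the smallest coordinate of $u^\delta$ gives $\rho_\delta\ge\min_{s,a}q(s,a)\one>0$. Along a suitable sequence $\delta\to0$, we have $u^\delta\to u$ and $\rho_\delta\to\rho_0>0$, and one pure stationary $g$ satisfies $F(u^\delta)=Q_gu^\delta$ throughout. Then $F(u)=Q_gu=\rho_0u$.

Let $U$ be the support of $u$. On $U$, put $\lambda=\rho_0$, $v=u$ and $f=g$. Suppose that $L=X\setminus U$ is nonempty. For $s\in L$ we have $F(u)(s)=0$. So $E(s,g(s))\subseteq L$, and if $\eps(s)=-1$, then all actions at $s$ have support in $L$. Keep on $L$ only the actions with support in $L$. This gives a smaller regular MDP, with operator $F_L$. Define $(\lambda,v,f)$ on $L$ to be a certificate for it.

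We show that $\rho':=\max_L\lambda<\rho_0$. Let $w=w_{\rho'}$ in the smaller MDP. By (C1) and (C2), $F_L(w)\ge\rho'w$. As the actions of $g$ were kept, $F_L(u^\delta|_L)\le\rho_\delta u^\delta|_L$. Take the least $c$ with $w\le cu^\delta|_L$. Since $F_L$ is monotone and homogeneous, $\rho'w\le c\rho_\delta u^\delta|_L$. At a coordinate where $w=cu^\delta$, this reads $\rho'\le\rho_\delta$. Thus $\rho'\le\rho_0$. By (O), these two numbers are radii of controlled classes within $L$ and within $U$. By (R1) they differ.

So, whether or not $L$ is empty, $\rho_0$ is the largest value of $\lambda$, and $w_{\rho_0}=u$. On $U$, (C1) follows from $Q_gu=\rho_0u$, and (C2) follows from $F(u)=\rho_0u$ and (R2). On $L$, both conditions are inherited for the actions that were kept. If $a$ was removed at $s\in L$, then $\eps(s)=1$ and $\kappa(s,a)=\rho_0$, and the expression in (C2) is $q(s,a)u>0$.
\end{proof}

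\noindent\textbf{Proof of Step 3:} We return to a constant sign $\eps$. Fix a regular MDP with a certificate $(\lambda,v,f)$. Let $Q=Q_f$, and let $p$ be the least common multiple of the periods of its classes. Call a deviation $(y,a)$ \emph{tame} if every class of $Q$ with access to $y$ has radius at most $\kappa(y,a)$.

\begin{claim}\label{cl-ver}
Suppose that $\sigma$ deviates from $f$ at $\mu$ and uses only tame deviations. Let $\kappa$ be the largest $\kappa(y,a)$ among the deviations that it uses. Then
\begin{equation}\label{eq-block}
\liminf_{t\to\infty}\ \sum_{i=0}^{p-1}\kappa^{-t-i}D_{t+i}(\mu;\sigma,f)>0.
\end{equation}
\end{claim}

\begin{proof}
Call a used deviation \emph{major} if $\kappa(y,a)=\kappa$, and \emph{minor} otherwise. Let $d_k$ be the probability of a major deviation at period $k$. Put $Z=\{\lambda\le\kappa\}$ and $w=w_\kappa$.

The set $Z$ is closed under $Q$, and it contains $y$ and $E(y,a)$ for every used deviation $(y,a)$. So all $e_k$ are supported on $Z$. On $Z$ we have $Qw=\kappa w$. All classes in $Z$ have radius at most $\kappa$, and by (R1) exactly one has radius $\kappa$. Thus (P3) applies to $Q[Z]$. A minor deviation contributes zero to $e_kw$, because $w$ vanishes on both supports involved. By (C2), there is $\omega>0$ with
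\begin{equation}\label{eq-loss}
\eps\,e_kw\ge\omega d_k\quad\text{for all }k.
\end{equation}

\emph{Case 1: $\sum_k\kappa^{-k}d_k=\infty$.} Let $\zeta_t=\mu_t-\mu Q^t$. By \eqref{eq-tel} and \eqref{eq-loss},
\begin{equation}\label{eq-div}
\eps\,\kappa^{-t}\zeta_tw\to\infty.
\end{equation}
Let $Y$ be the set of states at which $\sigma$ uses a deviation. For $z\in X$, let $\phi_t(z)$ be the probability under $f$ that $s_t=z$ and $Y$ was visited before period $t$. The two strategies agree until $Y$ is visited, so $\zeta_t(z)+\phi_t(z)$ is the probability of the same event under $\sigma$.

A path of $Q$ that visits $Y$ lies entirely in the union $W$ of $Z$ and the states with access to $Y$. By tameness, all classes in $W$ have radius at most $\kappa$. By (R1) and (P3), $Q[W]^t=O(\kappa^t)$. We conclude that
\begin{equation}\label{eq-phi}
\zeta_t+\phi_t\ge0,\qquad \phi_t\ge0,\qquad \phi_t\one=O(\kappa^t).
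\end{equation}
$(\dagger)$ Since $\eps=1$,
\[D_t(\mu;\sigma,f)=(\zeta_t+\phi_t)\one-\phi_t\one\ \ge\ \frac{\zeta_tw}{\max w}-O(\kappa^t).\]
By \eqref{eq-div}, $\kappa^{-t}D_t(\mu;\sigma,f)\to\infty$, which gives \eqref{eq-block}.\medskip

\emph{Case 2: $\sum_k\kappa^{-k}d_k<\infty$.} We first remove the late minor deviations. Choose $\theta\in(0,\kappa)$ above all values of $\lambda$ that are smaller than $\kappa$. There is a constant $K$ such that, for every minor deviation $(y,a)$ and every $n\ge0$,
\begin{align}
Q^n(z,y)&\le K\theta^n&&\text{for all }z\in X,\label{eq-in}\\
D_n(y;\pi,f)&\ge-K\theta^n&&\text{for all strategies }\pi.\label{eq-out}
\end{align}
For \eqref{eq-in}, apply (P2) to the states with access to $y$: by tameness, their classes have radius at most $\kappa(y,a)<\theta$. $(\dagger)$ For \eqref{eq-out}, note that $D_n(y;\pi,f)\ge-N_n(y,f)$, and that the classes accessible from $y$ have radius at most $\lambda(y)<\theta$.

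Fix $T$ with $d_T>0$. Let $\tau\le\infty$ be the first period after $T$ at which $\sigma$ draws a minor deviation. Let $\sigma'$ follow $\sigma$ before $\tau$, and play $f$ from period $\tau$ on. On the event $\{\tau=t\}$, either $f$ was played at all periods strictly between $T$ and $t$, or there was a last major deviation among these periods, after which $f$ was played. By \eqref{eq-in}, for $t>T$,
\[\PP_{\mu\sigma}(\tau=t)\le|X|K\Big(\theta^{t-T-1}+\sum_{T<k<t}d_k\theta^{t-k-1}\Big).\]
As $\theta<\kappa$, the sequence $\kappa^{-t}\PP_{\mu\sigma}(\tau=t)$ is summable. Condition on the play up to and including the action drawn at $\tau$. Then \eqref{eq-out} gives
\begin{equation}\label{eq-small}
\kappa^{-t}D_t(\mu;\sigma,\sigma')\ge-K\sum_{k\le t}\kappa^{-k}\,\PP_{\mu\sigma}(\tau=k)\,(\theta/\kappa)^{t-k},
\end{equation}
and the right-hand side tends to zero.

At each period $k>T$, the strategy $\sigma'$ plays a deviation with probability at most $d_k$. So \eqref{eq-lim} applies to $\sigma'$. All terms on its right-hand side are nonnegative, as in \eqref{eq-loss}. The term $k=T$ is the same as for $\sigma$, hence positive. Since $D_t(\mu;\sigma,f)=D_t(\mu;\sigma,\sigma')+D_t(\mu;\sigma',f)$, combining this with \eqref{eq-small} proves \eqref{eq-block}.
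\end{proof}

\noindent\textbf{Proof of Step 4:} Suppose that $\Gamma$ has no leak. We prove the conclusions of (a) for every regular MDP on a $\Gamma$-frame and every certificate $(\lambda,v,f)$. By Claims~\ref{cl-reg} and~\ref{cl-cert}, this suffices.

Call a deviation $(y,a)$ \emph{trivial} if $E(y,a)$ and $E(y,f(y))$ are the same singleton. Every other deviation is tame. To see this, add to the graph of $Q$ the edges from $y$ to $E(y,a)$, so that $y$ has at least two successors. Let $C$ be a class of $Q$ with access to $y$. The enlarged graph is not a leak, so it contains a path from $y$ to $C$. A shortest such path does not return to $y$. Hence $C$ is accessible under $Q$ from $y$ or from a state in $E(y,a)$. The value of $\lambda$ on $C$, and with it the radius of $C$, is therefore at most $\kappa(y,a)$.

Let $\sigma$ deviate from $f$ at $\mu$. We may take $\sigma$ to be Markov, so that $N_t(\mu,\sigma)=\mu B_0\cdots B_{t-1}\one$ for its transition matrices $B_k$ on $X$. Let $\sigma^\circ$ arise by moving the probability of every trivial deviation $(y,a)$ to $f(y)$. Its matrices $B_k^\circ$ have the same supports as the $B_k$, and (C2) gives $\eps(B_k-B_k^\circ)\ge0$. Thus $D_t(\mu;\sigma,\sigma^\circ)\ge0$ for all $t$. If $\sigma$ plays a trivial deviation at period $k$ with positive probability, then this inequality is strict for all $t>k$, since no row of these matrices vanishes.

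If $\sigma^\circ$ does not deviate from $f$, then $\sigma$ uses a trivial deviation, and so $f$ overtakes $\sigma$. Otherwise, Claim~\ref{cl-ver} applies to $\sigma^\circ$. Then $D_t(\mu;\sigma,f)\ge D_t(\mu;\sigma^\circ,f)>0$ for at least one of any $p$ consecutive large horizons. In both cases, $\sigma$ does not weakly overtake $f$. If $\Gamma$ is aperiodic, then $p=1$, and $f$ overtakes $\sigma$. This proves (a).\bigskip

\noindent\textbf{Proof of Step 5:} Fix a leak, with its state $y$ and its sets $E_0,E_1$. Give $y$ two actions, with supports $E_0$ and $E_1$. Give every other state one action, whose support is its set of successors in the leak. Let $L$ be the set of states accessible from $y$, and let $C$ be the class of the leak that contains the cycle. Then $C\cap L=\emptyset$. Put $\theta_0=1/(2|X|)$. At the states outside $L$, let all positive probabilities $q(z|s,\cdot)$ range over $(\theta_0,2\theta_0)$.\medskip

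\emph{The transitions on $L$.} We claim that the two actions at $y$ can be named $a$ and $b$, and $\omega>0$ can be chosen, so that the following holds. For each $\gamma\in(0,1)$, there is a nonempty open set of MDPs on $L$ in which
\begin{itemize}
\item[(i)] the MDP is regular and has a certificate with $f=b^\infty$;
\item[(ii)] every row $q(s,\cdot)$ has sum less than $\gamma$;
\item[(iii)] $\eps\,(q(y,b)-q(y,a))\one>\omega\gamma$.
\end{itemize}
Thus $b$ is the certified action, while $a$ is better over one period.

Pick distinct $z_0\in E_0$ and $z_1\in E_1$. Consider the open set of MDPs on $L$ in which the action belonging to $E_i$ puts probability above $\frac12$ on $z_i$, for $i=0,1$. There, the difference of the two rows at $y$ has entries of both signs. By Claims~\ref{cl-reg} and~\ref{cl-cert}, one of the two actions, which we name $b$, satisfies (i) on a subset of positive measure. This subset is semialgebraic by the Tarski--Seidenberg theorem, so it contains a nonempty open set $\mathcal O$.

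Because of the mixed signs, we can shrink $\mathcal O$ and find a positive vector $h$ such that $\eps(q(y,b)-q(y,a))h>1$ on $\mathcal O$. Now apply the linear isomorphism
\[q(z|s,\cdot)\ \longmapsto\ \gamma'\,q(z|s,\cdot)\,\frac{h(z)}{h(s)},\qquad\gamma'=\gamma\,\frac{\min h}{\max h}.\]
It preserves supports and regularity, and turns a certificate $(\lambda,v,f)$ into $(\gamma'\lambda,v/h,f)$. The image of $\mathcal O$ satisfies (i)--(iii), with $\omega=\min h/(h(y)\max h)$. This proves the claim.

Fix $\gamma<\theta_0$ so small that
\begin{equation}\label{eq-gamma}
\sum_{j\ge2}2j\,(\gamma/\theta_0)^j<\omega\gamma/\theta_0.
\end{equation}
We have now defined a nonempty open set of MDPs on the frame. Take any of them. In its restriction to $L$, every state is accessible under $b^\infty$ from $y$ or from $E(y,a)$. Hence the only deviation $(y,a)$ is tame in this restriction, and Claim~\ref{cl-ver} applies at the initial state $y$. Its number $\kappa$ is the radius of a class in $L$, so $\kappa<\gamma<\theta_0$.\medskip

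\emph{Arrivals at $y$.} Fix $x\in C$. Let $\mu$ be the uniform distribution on $X$; if $\Gamma$ is aperiodic, we also allow $\mu=x$. Let $\nu_k$ be the probability that $y$ is first visited at period $k$. It does not depend on the strategy.

For each $n$, some path of length $n$ within $C$ ends at $x$. If $\Gamma$ is aperiodic, then $C$ has period 1, being a class of a selection graph, and for large $n$ the path can also start at $x$. Append a fixed shortest path from $x$ to $y$. This gives $c>0$ and $k_0$ with
\[\nu_k\ge c\,\theta_0^k\qquad(k\ge k_0).\]
Let $\pi,\pi'$ be stationary strategies, and let $0<\theta\le\theta_0$. Define $\sigma$ to follow $\pi$, except that on a first visit to $y$ at a period $k\ge k_0$ it switches permanently to $\pi'$ with probability $c\theta^k/\nu_k$. Then
\begin{equation}\label{eq-switch}
D_t(\mu;\pi,\sigma)=c\,\theta^t\sum_{j=0}^{t-k_0}\theta^{-j}D_j(y;\pi,\pi').
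\end{equation}
So $\pi$ is overtaken at $\mu$ whenever these partial sums are eventually positive.\medskip

\emph{Every stationary strategy is overtaken at $\mu$.} For $\pi=a^\infty$, take $\pi'=b^\infty$ and $\theta=\kappa$. By \eqref{eq-block}, the partial sums in \eqref{eq-switch} tend to infinity.

If $\pi$ plays $b$ with probability $\beta>0$, take $\pi'=a^\infty$ and $\theta=\theta_0$. We have $D_0(y;\pi,\pi')=0$, and $D_1(y;\pi,\pi')>\beta\omega\gamma$ by (iii). By (ii), the matrices of $\pi$ and $\pi'$ on $L$ have row-sum norm at most $\gamma$, and their difference has norm at most $2\beta\gamma$. Hence $|D_j(y;\pi,\pi')|\le2\beta j\gamma^j$. By \eqref{eq-gamma}, the partial sums are positive for $t>k_0$. This proves the first assertion of (b).\medskip

\emph{The aperiodic case.} Let $\sigma$ be any strategy at the initial state $x$. If it almost surely never plays $a$, then it has the same $N_t$ as $b^\infty$, and we have just seen that it is overtaken. Otherwise, some history of positive probability ends at $y$ and is followed by $a$ with positive probability. By Claim~\ref{cl-ver} on $L$, with $p=1$, the strategy $b^\infty$ overtakes the continuation of $\sigma$ after this history. Replacing that continuation by $b^\infty$ gives a strategy that overtakes $\sigma$. This completes the proof of Theorem~\ref{thm-main}.\hfill$\Box$

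\section{Safety objectives}\label{sec-safety}

\begin{theorem}\label{thm-safety}
Theorem~\ref{thm-main} holds for safety objectives. So does Theorem~\ref{thm-full}, with $f$ the unique maximizer of $\rho(Q_f)$, and with the limit in part (a) lying in $[0,1)$.
\end{theorem}

\begin{proof}
Set $\eps=-1$. Only the two arguments marked $(\dagger)$, both in Claim~\ref{cl-ver}, need to be replaced.

First, Case 1 cannot occur. By \eqref{eq-phi}, $-\zeta_tw\le\phi_tw=O(\kappa^t)$, which contradicts \eqref{eq-div}.

Second, we prove \eqref{eq-out}. If $\lambda(s,a)>\lambda(s)$, then the expression in (C2) would be negative. So (C1) and (C2) give, for all $s$ and $a$,
\begin{equation}\label{eq-safe}
\lambda(s,a)\le\lambda(s),\qquad q(s,a)\,w_{\lambda(s)}\le\lambda(s)v(s).
\end{equation}
In particular, $\{\lambda<\theta\}$ is closed under all actions. Let $\kappa_1>\dots>\kappa_m$ be the values of $\lambda$ on this set, and put $h=\sum_j\eta^jw_{\kappa_j}$. If $\eta>0$ is small enough, then for every $s$ with $\lambda(s)=\kappa_j$ and every $a$,
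\[q(s,a)h\le\eta^j\kappa_jv(s)+O(\eta^{j+1})\le\theta h(s).\]
As $h$ is positive on $\{\lambda<\theta\}$, we get $N_n(y,\pi)\le K\theta^n$ for all $y$ in this set, uniformly in $\pi$. Since $D_n(y;\pi,f)\ge-N_n(y,\pi)$, inequality \eqref{eq-out} follows.
\end{proof}

\begin{remark}\label{rem-comm}
On an individual frame, the two objectives can differ. Suppose that the graph formed by all actions together is strongly connected. For safety, \eqref{eq-safe} makes $\lambda$ constant, so all deviations are tame. By Claim~\ref{cl-ver}, every regular MDP on such a frame has a pure stationary strongly overtaking optimal strategy.

For reachability this fails. In Example~\ref{ex-leak}, add at $z$ and at $z'$ an action with support $\{x\}$. A continuation that uses it avoids $s^*$ for $n$ periods with probability at least a constant times $\ell^n$, so it is overtaken by never using it. All other strategies are overtaken by Claim~\ref{cl-ex}.
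\end{remark}

\section{Perfect information games}\label{sec-games}

Partition $X$ into $X_1$ and $X_2$, and let Player $i$ choose the action on $X_i$. Player 1 has the reachability objective, and Player 2 has the safety objective. Frames, genericity and regularity keep their meaning. Once one player's stationary strategy is fixed, the other player faces an MDP. As suggested by AFPS, we call a pair $(f_1,f_2)$ of pure stationary strategies an \emph{overtaking equilibrium} if each is strongly overtaking optimal against the other. We require this at every initial distribution.

\begin{theorem}\label{thm-games}
Generic $\Gamma$-games have an overtaking equilibrium if and only if $\Gamma$ has no leak. If $\Gamma$ has no leak and is aperiodic, for instance under full support, then generically the equilibrium can be chosen so that, for all $\mu$ and all strategies $\sigma_1,\sigma_2$,
\[N_t(\mu,f_1,\sigma_2)\le N_t(\mu,f_1,f_2)\le N_t(\mu,\sigma_1,f_2)\qquad\text{for all large }t.\]
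Each inequality is strict for large $t$ if the strategy $\sigma_i$ in it deviates from $f_i$ with positive probability.
\end{theorem}

\begin{proof}
Suppose that there is no leak. By Claim~\ref{cl-reg}, generic games are regular. Apply Claim~\ref{cl-cert} with $\eps(s)=1$ on $X_1$ and $\eps(s)=-1$ on $X_2$, and let $f_i$ be the restriction of $f$ to $X_i$. Fixing $f_2$ leaves a regular MDP on a $\Gamma$-frame, for which $(\lambda,v,f)$ is a certificate with constant sign $1$. Fixing $f_1$ does the same with constant sign $-1$. Step 4 of Section~\ref{sec-main} and its safety version give all the positive assertions.

If there is a leak, use the open set from Step 5 for the objective of the player who controls $y$. The other player has no choices there, so no overtaking equilibrium exists.
\end{proof}

\section{Concluding remarks}\label{sec-end}

By Claim~\ref{cl-reg}, the positive results need little genericity. In any MDP or game whose pattern has no leak, their conclusions hold after an arbitrarily small perturbation of the exit probabilities alone.

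Three questions remain open. First, Theorem~\ref{thm-main} classifies patterns, so it quantifies over the action sets. For a single frame we have only sufficient conditions, and Remark~\ref{rem-comm} shows that a classification would depend on the objective. Second, for periodic patterns with a leak we exclude stationary optimal strategies at the uniform initial distribution, but we do not determine when non-stationary ones exist. Third, we have not treated actions with exit probability zero, for which the supports may force ties between radii.

\section*{References}

\noindent Akian M, Gaubert S, Grand-Cl\'ement J, Guillaud J (2019): The operator approach to entropy games. \emph{Theory of Computing Systems} 63. arXiv:1904.05151.\medskip

\noindent Akian M, Gaubert S, Hochart A (2018): Generic uniqueness of the bias vector of finite zero-sum stochastic games with perfect information. \emph{Journal of Mathematical Analysis and Applications} 457. arXiv:1610.09651.\medskip

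\noindent Akian M, Gaubert S, Hochart A (2020): A game theory approach to the existence and uniqueness of nonlinear Perron--Frobenius eigenvectors. \emph{Discrete and Continuous Dynamical Systems} 40. arXiv:1812.09871.\medskip

\noindent Asarin E, Cervelle J, Degorre A, Dima C, Horn F, Kozyakin V (2016): Entropy games and matrix multiplication games. \emph{Proceedings of STACS 2016}. arXiv:1506.04885.\medskip

\noindent Ashkenazi-Golan G, Flesch J, Predtetchinski A, Solan E (2020): Reachability and safety objectives in Markov decision processes on long but finite horizons. \emph{Journal of Optimization Theory and Applications} 185. arXiv:1911.05578.\medskip

\noindent Berman A, Plemmons RJ (1994): \emph{Nonnegative Matrices in the Mathematical Sciences}. SIAM, Philadelphia.\medskip

\noindent Denardo EV, Rothblum UG (1979): Overtaking optimality for Markov decision chains. \emph{Mathematics of Operations Research} 4, 144--152.\medskip

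\noindent Derman C, Strauch RE (1966): A note on memoryless rules for controlling sequential control processes. \emph{Annals of Mathematical Statistics} 37, 276--278.\medskip

\noindent Flesch J, Predtetchinski A, Solan E (2017): Sporadic overtaking optimality in Markov decision problems. \emph{Dynamic Games and Applications} 7, 212--228.\medskip

\noindent Howard RA, Matheson JE (1972): Risk-sensitive Markov decision processes. \emph{Management Science} 18, 356--369.\medskip

\noindent Nowak AS, Vega-Amaya O (1999): A counterexample on overtaking optimality. \emph{Mathematical Methods of Operations Research} 49, 435--439.\medskip

\noindent Rothblum UG (1984): Multiplicative Markov decision chains. \emph{Mathematics of Operations Research} 9, 6--24.\medskip

\noindent Rothblum UG, Whittle P (1982): Growth optimality for branching Markov decision chains. \emph{Mathematics of Operations Research} 7, 582--601.\medskip

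\noindent Sladk\'y K (1981): On the existence of stationary optimal policies in discrete dynamic programming. \emph{Kybernetika} 17(6).\medskip

\noindent Zijm WHM (1987): Asymptotic expansions for dynamic programming recursions with general nonnegative matrices. \emph{Journal of Optimization Theory and Applications} 54, 157--191.

\end{document}
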